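\documentclass[onecolumn,letterpaper,amsmath,amssymb,prx]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{An Elementary Proof of Linear Entropy Growth and Typicality\\ for Random Chunking Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hierarchical organization of a text has been modeled by a random tree in which every chunk is cut uniformly into $K$ possibly empty pieces, until it has at most one token or fails to split. Zhong, Sivan, Can, Katkov and Tsodyks found that the entropy of this ensemble grows linearly with the length of the text, and that the information per token of a large tree concentrates around the entropy rate. Their derivation for general $K$ uses Poisson and Mellin transforms, or a master theorem for recurrences. Here we give a short, self-contained proof of both statements for every fixed $K\ge2$, with a convergent series for the entropy rate and power-law error bounds. The idea is to vary the number of pieces in the first split only. Pascal's rule links the resulting averages by a first-order identity. Summing this identity gives the entropy rate, summing it against the averages proves convergence, and the first of these sums also bounds the variance. The proof uses no transforms, characteristic roots or renewal theory.
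\end{abstract}

\maketitle

\section{Introduction}

Written language is highly predictable: Shannon's experiments put the entropy of English at roughly one bit per character \cite{shannon}. Zhong, Sivan, Can, Katkov and Tsodyks \cite{chunking} proposed that much of this entropy lies in the way a text divides into nested, coherent chunks. They described the division by a random tree, taken from a model of narrative memory \cite{memory}, in which each chunk is cut at random into $K$ pieces.

Their comparison with language rests on a theorem about this ensemble, stated in Eqs.~(6) and (10) of \cite{chunking}. The entropy of a tree on $N$ tokens is asymptotic to $h_KN$, and the negative log-probability of a sampled tree, divided by $N$, converges in probability to $h_K$. That paper derives the linear growth for $K=2$ and gives an asymptotic argument for $K\gg1$. General $K$ and typicality are treated in a companion paper \cite{sivan}. It passes to a Poisson number of tokens, takes a Mellin transform, locates the poles, and translates the result back to fixed $N$.

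In this paper we prove the theorem directly at fixed $N$. We let the root alone split into $j$ pieces, for $j=1,\dots,K$, and record the mean entropy per token $A_j(N)$ left in the pieces. The entropy recursion says that $A_1$ nearly equals $A_K$, and Pascal's rule says that adding a token moves each $A_j$ toward $A_{j-1}$. The numbers $A_j$ are thus repeatedly averaged around a cycle, which forces them to a common limit. We first define the ensemble and state the result. We then derive the averaging identity, and apply it to the entropy and to the variance.

\section{The random tree ensemble}
\label{sec:model}

We use the model of \cite{chunking}, including its stopping rule. A \emph{$j$-way split} of $N$ is a sequence $(n_1,\dots,n_j)$ of non-negative integers with sum $N$. The number of such splits is
\[
Z_j(N)=\binom{N+j-1}{j-1}.
\]
Fix an integer $K\ge2$, and note that $Z_K(N)\ge N+1$. A chunk of size $0$ or $1$ is a leaf. A chunk of size $N\ge2$ draws a uniform $K$-way split, which gives the sizes of its children. If one child receives all $N$ tokens, the split \emph{fails} and that child is a leaf. This has probability $K/Z_K(N)$. Otherwise the children continue independently by the same rule. The tree $T$ records all the draws, including failed ones.

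Let $P(T)$ be the probability of $T$ and let $I(T)=-\ln P(T)$. Then $I=0$ for root sizes $0$ and $1$. For $N\ge2$,
\begin{equation}
\label{eq:info}
I(T)=\ln Z_K(N)+\sum_{i:\,n_i<N}I(T_i),
\end{equation}
where $T_i$ is the subtree at the $i$th child. Each child has size $n$ with probability $P(n|N)=Z_{K-1}(N-n)/Z_K(N)$. Hence the entropy $H(N)=\E\,I(T)$ is the solution $F$ of
\begin{equation}
\label{eq:rec}
F(0)=F(1)=0,\qquad F(N)=c(N)+K\sum_{n=2}^{N-1}P(n|N)F(n)\quad(N\ge2),
\end{equation}
with the cost $c(N)=\ln Z_K(N)$. Throughout the main text, constants in $O(\cdot)$ depend only on $K$.

\begin{theorem}
Fix $K\ge2$ and put $\mu_K=\sum_{j=2}^K1/j$. The series
\begin{equation}
\label{eq:rate}
h_K=\frac1{\mu_K}\sum_{n=2}^\infty\frac1{n(n-1)}\left[\ln Z_K(n)-\frac{KH(n)}{Z_K(n)}\right]
\end{equation}
converges absolutely, and $h_K>0$. As the root size $N$ tends to infinity,
\begin{align}
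H(N)&=h_KN+O\big(N^{1-1/K^2}\big),\label{eq:linear}\\
\E\left[\Big(-\frac1N\ln P(T)-h_K\Big)^2\right]&=O\big(N^{-2/K^2}\big).\label{eq:aep}
\end{align}
In particular, $-N^{-1}\ln P(T)\to h_K$ in probability.
\end{theorem}

The next three sections contain the whole proof. Each term of Eq.~\eqref{eq:rate} is determined by finitely many steps of Eq.~\eqref{eq:rec}. In the Supplementary Information (SI) we deduce from the theorem an analytic expression for $h_K$ in which $H$ does not appear, and we recover the formulas of \cite{chunking} for $K=2$ and $K\gg1$.

\section{A sum rule for the first split}
\label{sec:sum}

In this section $F$ solves Eq.~\eqref{eq:rec} with an arbitrary cost $c\ge0$, so that $F\ge0$. For $N\ge1$ and $1\le j\le K$, define
\[
A_j(N)=\frac1N\,\E\big[F(n_1)+\dots+F(n_j)\big],
\]
where $(n_1,\dots,n_j)$ is a uniform $j$-way split of $N$. The two extreme cases are $NA_1(N)=F(N)$ and $NA_K(N)=K\sum_{n=0}^NP(n|N)F(n)$. Since $P(N|N)=1/Z_K(N)$, Eq.~\eqref{eq:rec} says that for $N\ge2$,
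\begin{equation}
\label{eq:ends}
A_1(N)-A_K(N)=\frac{t(N)}N,\qquad t(N):=c(N)-\frac{KF(N)}{Z_K(N)}.
\end{equation}

To connect the two extremes, let $S_j(N)$ be the sum of $F(n_1)$ over all $j$-way splits of $N$. By symmetry among the pieces,
\[
S_j(N)=\frac{NZ_j(N)}{j}\,A_j(N)=\binom{N+j-1}{j}A_j(N).
\]
Let $j,N\ge2$. If the last piece of a split is empty, delete it; otherwise remove one token from it. Neither operation changes $n_1$, so we obtain Pascal's rule $S_j(N)=S_{j-1}(N)+S_j(N-1)$. Dividing by $\binom{N+j-2}{j-1}$ gives $\frac{N+j-1}{j}A_j(N)=A_{j-1}(N)+\frac{N-1}{j}A_j(N-1)$, that is,
\begin{equation}
\label{eq:key}
\boxed{\ \frac{N-1}{j}\big[A_j(N)-A_j(N-1)\big]=A_{j-1}(N)-A_j(N).\ }
\end{equation}

Sum this over $j=2,\dots,K$. The right side telescopes to $t(N)/N$, so $\sum_{j\ge2}A_j/j$ changes by $t(N)/[N(N-1)]$ between $N-1$ and $N$. As $A_j(1)=0$, we have the exact sum rule
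\begin{equation}
\label{eq:sum}
\sum_{j=2}^K\frac{A_j(N)}j=\sum_{n=2}^N\frac{t(n)}{n(n-1)}.
\end{equation}
The left side is at least $A_K(N)/K$, and $t\le c$. Equation~\eqref{eq:ends} therefore gives
\begin{equation}
\label{eq:bound}
\frac{F(N)}N\le\frac{c(N)}N+K\sum_{n=2}^N\frac{c(n)}{n(n-1)}.
\end{equation}

\section{Linear growth of the entropy}
\label{sec:linear}

Now take $F=H$, so that $c(N)=\ln Z_K(N)=O(\ln N)$. Equation~\eqref{eq:bound} gives $H(N)=O(N)$. Thus all the $A_j$ are bounded, and $t(N)=O(\ln N)$. It follows that the series \eqref{eq:rate} converges absolutely, and that its tail beyond $N$ is $O(\ln N/N)$.

Write $x_j=A_j(N)-h_K$. By the sum rule, the weighted mean of these deviations is small:
\begin{equation}
\label{eq:mean}
\bar x:=\frac1{\mu_K}\sum_{j=2}^K\frac{x_j}j=O\Big(\frac{\ln N}N\Big).
\end{equation}
To show that each deviation is small, we consider
\[
Q(N)=\sum_{j=2}^K\frac{x_j^2}j,\qquad D(N)=\sum_{j=2}^K(x_{j-1}-x_j)^2.
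\]
Put $y_j=A_j(N-1)-h_K$ and multiply Eq.~\eqref{eq:key} by $2x_j$. Since $x_j^2-y_j^2\le2x_j(x_j-y_j)$,
\[
\frac{N-1}j\,(x_j^2-y_j^2)\le2x_j(x_{j-1}-x_j)=x_{j-1}^2-x_j^2-(x_{j-1}-x_j)^2.
\]
The sum over $j$ telescopes again, and $x_1^2-x_K^2=(x_1+x_K)\,t(N)/N=O(\ln N/N)$. Hence
\begin{equation}
\label{eq:energy}
(N-1)\big[Q(N)-Q(N-1)\big]\le-D(N)+O\Big(\frac{\ln N}N\Big).
\end{equation}

Next we compare $D$ with $Q$. The mean $\bar x$ lies between the smallest and the largest $x_j$. By the Cauchy--Schwarz inequality, $|x_j-\bar x|\le\sum_{i=2}^K|x_{i-1}-x_i|\le\sqrt{KD(N)}$. As $\mu_K\le K/2$,
\begin{equation}
\label{eq:poincare}
Q(N)=\mu_K\bar x^2+\sum_{j=2}^K\frac{(x_j-\bar x)^2}j\le\mu_K\bar x^2+\frac{K^2}2D(N).
\end{equation}
Set $\delta=2/K^2\le1/2$. Equations~\eqref{eq:mean}--\eqref{eq:poincare} combine to give
\[
\Big(1+\frac\delta{N-1}\Big)Q(N)\le Q(N-1)+O\Big(\frac{\ln N}{N^2}\Big).
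\]
The factor on the left is at least $[N/(N-1)]^\delta$ by Bernoulli's inequality, so
\[
N^\delta Q(N)\le(N-1)^\delta Q(N-1)+O(N^{\delta-2}\ln N).
\]
The errors are summable, and thus $Q(N)=O(N^{-\delta})$. In particular $x_K=O(N^{-\delta/2})$. Since $H(N)/N-h_K=x_K+t(N)/N$, this proves Eq.~\eqref{eq:linear}.

To see that $h_K>0$, note that $K\sum_{n=0}^NnP(n|N)=N$, and that the terms $n=1$ and $n=N$ contribute at most $K$ each. As $\ln Z_K(N)\ge1$ for $N\ge2$, induction in Eq.~\eqref{eq:rec} gives $H(N)\ge1+(N-2K)/(2K)=N/(2K)$ for all $N\ge2$.

\section{Typicality of individual trees}
\label{sec:typical}

It remains to bound $V(N)=\Var I(T)$. As in \cite{sivan}, we condition on the first split. The subtrees in Eq.~\eqref{eq:info} are then independent. By the law of total variance, $V$ solves Eq.~\eqref{eq:rec} with the non-negative cost
\[
c(N)=\Var Y,\qquad Y=\sum_{i:\,n_i<N}H(n_i).
\]
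If the split succeeds, the sizes in this sum add up to $N$, and Eq.~\eqref{eq:linear} gives $Y-h_KN=O(N^{1-\delta/2})$ uniformly over the splits. If it fails, which has probability at most $K/N$, then $Y=0$. Therefore
\[
c(N)\le\E\big[(Y-h_KN)^2\big]=O(N^{2-\delta})+O(N)=O(N^{2-\delta}).
\]
Since $\sum_{n\le N}n^{-\delta}=O(N^{1-\delta})$, Eq.~\eqref{eq:bound} with $F=V$ yields $V(N)=O(N^{2-\delta})$. The left side of Eq.~\eqref{eq:aep} is then
\[
\frac{V(N)}{N^2}+\Big(\frac{H(N)}N-h_K\Big)^2=O(N^{-\delta}).
\]
Convergence in probability follows from Chebyshev's inequality, and the theorem is proved.\hfill$\square$

\section{Related work}

The closest work is that of Sivan, Zhong, Can, Katkov and Tsodyks \cite{sivan}, to whom linear growth and typicality for general $K$ are due. Besides the Mellin analysis, they give a second derivation of linear growth from Roura's continuous master theorem \cite{roura}. Two devices used above appear in their paper: absorbing the stopping rule into a modified cost $t(N)$, and the recursion for the variance. They obtain Eq.~\eqref{eq:rate} without its second term for a variant in which failed splits are redrawn. For the original model they compute $h_K$ from the densities of nodes of each size, expanded in inverse factorial series. Our contribution is to replace the asymptotic analysis of both recursions by the two summations of Eq.~\eqref{eq:key}.

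Equation~\eqref{eq:rec} is also close to the recurrences for quicksort and $m$-ary search trees. For $K=2$ it is solved by taking one difference \cite{knuth,cover,chunking}, and Eq.~\eqref{eq:sum} can be viewed as an extension of that trick. For search trees, Chern and Hwang \cite{ch} and Fill and Kapur \cite[Theorem~2.4]{fk} proved transfer theorems whose constant has the same form as Eq.~\eqref{eq:rate}; see also \cite{cht}, and \cite{gms} for the entropy of such trees. These transfer theorems are proved by solving a Cauchy--Euler differential equation through the complex roots of its indicial polynomial. Another line of work treats more general trees by renewal theory and branching processes \cite{holmgren,hj,hij}.

The ingredients of our argument are classical. The $A_j$ are essentially Ces\`aro means, and Eq.~\eqref{eq:key} is a form of the relation between means of consecutive orders \cite{hardy}. Equations~\eqref{eq:energy} and \eqref{eq:poincare} follow the usual proof that a Markov chain mixes, by a Dirichlet form and a Poincar\'e inequality \cite{ds,fill}. Here the chain jumps from $j$ to $j-1$ at rate $j$, the states $1$ and $K$ are identified, and time is $\ln N$. Its stationary law is proportional to $1/j$, which explains the weights in the sum rule and the harmonic sum $\mu_K$.

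\section*{Discussion}

The entropy recursion refers to every smaller tree size, but it does so through only $K-1$ running averages. Once these are taken as the unknowns, linear growth and typicality follow from telescoping sums. The stopping rule needs no separate analysis, because it lowers the cost and so can be dropped from the upper bound \eqref{eq:bound}.

The method has two limitations. First, it uses the uniform law on splits exactly, whereas the master theorem and renewal theory allow other splitting rules. Second, the exponent $1/K^2$ is not optimized. The supplement of \cite{chunking} writes the remainder as $O(\log N)$ for $K\gg1$. We do not claim that refinement, which the same authors' later analysis supersedes: they find a logarithmic remainder for $K\le13$ and an oscillating power law from $K=14$ on \cite[Sec.~6]{sivan}. The lognormal scaling of chunk sizes and the empirical comparison with language in \cite{chunking} are separate results, which we have not addressed.

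\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\large\textbf{Supplementary Information: Evaluating the Entropy Rate}}
\end{center}

The formulas below are consequences of the theorem and are not used in its proof.

\subsection*{General $K$}

Let $K\ge2$ and $d=K-1$. Define rational numbers $\gamma_r$ by $\gamma_r=0$ for $r<K$, $\gamma_K=1$, and
\begin{equation}
\label{eq:gamma}
\sum_{i=0}^d(-1)^i\binom di\binom{r-i}d\gamma_{r-i}=K(\gamma_r-\gamma_{r-d})\qquad(r>K).
\end{equation}
This determines $\gamma_r$, because $\binom rd>K$ for $r>K$. We show that
\begin{equation}
\label{eq:explicit}
h_K=\frac1{K\mu_K}\int_0^1\phi(x)R(x)\,dx,\qquad
\phi(x)=\sum_{r\ge K}\gamma_r(1-x)^r,\qquad
R(x)=\sum_{n\ge2}Z_K(n)\ln Z_K(n)\,x^n.
\end{equation}
This is an integral counterpart of the inverse factorial expansion in \cite{sivan}, with an explicit normalization.

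We use two textbook facts about an equation $z^df^{(d)}=b(z)f$ with $b$ analytic in $|z|<1$ \cite{cl}. (i) Every formal power series solution converges in $|z|<1$. (ii) Near $0$, every solution on $(0,1)$ is a finite sum of terms $z^\rho(\ln z)^pg(z)$, where $g$ is analytic at $0$, $p\ge0$ is an integer, and $\rho(\rho-1)\cdots(\rho-d+1)=b(0)$.

Put $W(x)=\sum_{n\ge2}H(n)x^{n+d}$ and $q(x)=K!\,x^{-d}\big[(1-x)^{-d}-1\big]$. Then on $(0,1)$,
\begin{equation}
\label{eq:odes}
W^{(d)}-qW=d!\,R,\qquad(-1)^d\phi^{(d)}=q\phi.
\end{equation}
For the first equation, multiply the entropy recursion by $d!\,Z_K(N)x^N$, sum over $N\ge2$, and use $\sum_{n\ge1}Z_{K-1}(n)x^n=(1-x)^{-d}-1$. In the variable $z=1-x$, the second equation reads
\[
(1-z)^d\sum_{r\ge K}\binom rd\gamma_rz^r=K(1-z^d)\sum_{r\ge K}\gamma_rz^r.
\]
This holds formally by Eq.~\eqref{eq:gamma} and $\binom Kd=K$, and the series converges by (i). It follows from Eq.~\eqref{eq:odes} that $d!\,\phi R$ is the derivative of
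\[
B(x)=\sum_{i=0}^{d-1}(-1)^i\phi^{(i)}(x)\,W^{(d-1-i)}(x).
\]

At $x=0$ the equation for $\phi$ has $b(0)=0$, so all its exponents $\rho$ are non-negative. By (ii), $\phi^{(i)}(x)=O(x^{-i-1})$. Since $W^{(d-1-i)}(x)=O(x^{i+3})$, we get $B(x)\to0$ as $x\to0$.

By the theorem, the coefficients of $W$ are asymptotic to those of $h_K(1-x)^{-2}$. The latter series and its derivatives have positive coefficients and diverge at $1$. Hence, as $x\uparrow1$,
\[
W^{(d-1-i)}(x)\sim h_K\,(K-1-i)!\,(1-x)^{-(K-i)},\qquad
(-1)^i\phi^{(i)}(x)\sim\frac{K!}{(K-i)!}\,(1-x)^{K-i}.
\]
Thus $B(x)\to h_KK!\sum_{i=0}^{K-2}1/(K-i)=h_KK!\,\mu_K$. Integrating $B'=d!\,\phi R$ over $(0,1)$ proves Eq.~\eqref{eq:explicit}.

\subsection*{$K=2$}

Here Eq.~\eqref{eq:gamma} becomes $(r-2)\gamma_r=(r-3)\gamma_{r-1}$, so $\phi(x)=(1-x)^2$. Also $K\mu_K=1$. Integrating the non-negative terms of Eq.~\eqref{eq:explicit} one at a time gives the value found in \cite{chunking}:
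\begin{equation}
h_2=2\sum_{n=2}^\infty\frac{\ln(n+1)}{(n+2)(n+3)}.
\end{equation}

\subsection*{$K\gg1$}

In this subsection the implied constants are absolute. By induction, a tree on $n\ge1$ tokens makes at most $n-1$ draws, so $H(n)\le(n-1)\ln Z_K(n)$. The contribution of the stopping rule to $\mu_Kh_K$ in Eq.~\eqref{eq:rate} is therefore at most
\[
\sum_{n=2}^\infty\frac{K\ln Z_K(n)}{n\,Z_K(n)}
\]
in absolute value. The term $n=2$ is $O(\ln K/K)$. For $n\ge3$, the number $Z=Z_K(n)$ is at least $K^3/6$ and at least $n$. Hence $(\ln Z)/Z\le4Z^{-2/3}Z^{-1/12}=O(K^{-2}n^{-1/12})$, and these terms sum to $O(1/K)$. Since $\mu_K\sim\ln K$,
\begin{equation}
h_K=\frac1{\mu_K}\sum_{n=2}^\infty\frac{\ln Z_K(n)}{n(n-1)}+O\Big(\frac1K\Big)\qquad(K\to\infty).
\end{equation}
This is the large-$K$ series of \cite{chunking}, with a bound on its error.

\end{document}
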